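# Query Complexity Analysis for Noisy Comparisons without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex function of $d$ variables from noisy pairwise comparisons. We assume only that two points whose values differ by $\Delta$ are ordered correctly with probability at least $\frac12+\min\{\delta_0,\mu|\Delta|^p\}$. No link function needs to exist. For $p\ge1$, we give an algorithm that finds an $\varepsilon$-minimizer with $\tilde O(d^{1+p}\varepsilon^{-4p})$ comparisons for Lipschitz functions and $\tilde O(d^{1+p}\varepsilon^{-3p})$ comparisons for smooth functions. The earlier bound $O(d^{1+2p}\varepsilon^{-4p})$ required both smoothness and a link function. We then prove that both bounds are optimal up to logarithmic factors once $d$ exceeds a polynomial in $1/\varepsilon$. The hard oracle is a fixed link for $p=1$ and has memory for $p>1$.

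## 1 Introduction

A person who tunes a device can often say which of two settings is better without being able to score either one. Such answers become unreliable when the settings are almost equally good. Jamieson et al. (2012) modeled this by a lower bound on the probability of a correct answer. Their model allows some pairs to be much easier than others with the same difference in cost. The frequency of an answer therefore cannot be converted into a difference of function values.

Jamieson et al. treated smooth, strongly convex costs and asked whether these assumptions are necessary for their rates. The usual ways of removing them are unavailable. A learner who only compares values of $f$ cannot compare values of $f$ plus a regularizer, or of a smoothed version of $f$. This paper determines the high-dimensional query complexity without either assumption, for all $p\ge1$.

### 1.1 Problem Setup

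Let $K\subseteq\mathbb R^d$ be a known closed convex set, and let $f:K\to\mathbb R$ be an unknown continuous convex function with minimum $f^*$. In each round the learner submits a pair $y,y'\in K$. It receives an answer $o\in\{-1,1\}$, which is a noisy version of the sign of
$$\Delta=f(y)-f(y').$$

The *query complexity* $T^*(\varepsilon)$ of a class is the least $T$ such that some randomized learner, using at most $T$ queries, outputs $\hat x$ with $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$. This must hold for every function in the class and every oracle satisfying Assumption 1 below.

We write $B(x,r)$ for the Euclidean ball, and $\Phi,\varphi$ for the standard normal distribution function and density. Constants $C,c>0$ depend only on $p$ and may change between occurrences.

### 1.2 Modeling Assumption

**Assumption 1.** There are known $p\ge0$, $\mu>0$ and $\delta_0\in(0,1/4]$ such that, whenever $\Delta\ne0$,
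$$\Pr(o=\operatorname{sign}\Delta\mid\text{the past and the current query})\ge\tfrac12+\gamma(|\Delta|),\qquad \gamma(u):=\min\{\delta_0,\mu u^p\}.$$

This is the condition of Jamieson et al., with $p=\kappa-1$ in their notation, imposed conditionally on the past. An oracle is *memoryless* if the law of $o$ depends only on the pair. It has a *link* if that law depends only on $\Delta$.

The logistic and Gaussian links have $p=1$. So does the comparison of two function values corrupted by i.i.d. noise of any law. Indeed, if the noise has mass $1/2$ in an interval of length $b$, then cutting that interval into pieces shorter than $|\Delta|$ gives an advantage of at least $\min\{1,|\Delta|/b\}/16$.

**Definition 1.** For $\nu\in[0,1]$, the class $\mathcal F_\nu(L,R)$ consists of the convex functions on $K=\mathbb R^d$ that have a minimizer in $B(0,R)$ and satisfy $\|g-g'\|\le L\|x-x'\|^\nu$ for all $g\in\partial f(x)$, $g'\in\partial f(x')$. We put
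$$Q:=(LR^{1+\nu}/\varepsilon)^{2/(1+\nu)}.$$

The case $\nu=0$ is the Lipschitz class, up to a factor of two in $L$, and has $Q=(LR/\varepsilon)^2$. The case $\nu=1$ is the smooth class and has $Q=LR^2/\varepsilon$. In our bounds, $\tilde O$ and $\tilde\Theta$ hide only constants and powers of $\log(2Q)$.

### 1.3 Related Work and Our Contributions

**Comparisons without a link:** For smooth, strongly convex functions, Jamieson et al. (2012) proved the bounds $\Omega(d\varepsilon^{-2p})$ and, up to logarithms, $O(d^{1+2p}\varepsilon^{-2p})$. Their algorithm is coordinate descent with the repeated tests of Kääriäinen (2006).

**Comparisons with a link:** Yue and Joachims (2009) and Kumagai (2017) multiply a comparison bit by a random perturbation to estimate the gradient of a winning probability. We use this device too. They obtain the convexity properties of that probability from the link, whereas we obtain them from the Gaussian measure.

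The closest upper bound is due to Saha et al. (2025). For smooth convex functions on a bounded domain and a link whose derivative is at least of order $|\Delta|^{p-1}$ near zero, they use $O(d^{1+2p}\varepsilon^{-4p})$ queries. They obtain $O(d^2\varepsilon^{-3})$ for linear and logistic links. Chayti et al. (2026) treat nonsmooth functions by inverting a known link.

**Exact comparisons:** Richtárik and Mahran (2026) give nearly optimal bounds for smooth convex functions. Scheinberg and Xiong (2026) study optimization directly in terms of a preference relation. Under Assumption 1, one must also control how many comparisons are near ties, because these dominate the cost.

**Noisy function values:** Gradient estimation gives $O(d^2\varepsilon^{-4})$ queries for Lipschitz functions (Flaxman et al., 2005) and the accuracy dependence $\varepsilon^{-3}$ for smooth functions (Saha and Tewari, 2011). Shamir (2013) proved $\Omega(d^2\varepsilon^{-2})$ with functions that hide their minimizer from distant queries.

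Rajaraman and Han (2026) hide the minimizer inside a random tube and obtain $\Omega(\min\{d^{5/2}\varepsilon^{-2},d^2\varepsilon^{-4}\})$ on the ball. Their result already gives the case $\nu=0$, $p=1$ of our lower bound on the ball, over a wider range of $d$. We use their tube idea with a different information argument.

**Our contributions:**

- We prove the upper bound $\tilde O(d^{1+p}Q^{\max\{1,p\}}/(\mu^2\varepsilon^{2p}))$ for all $p\ge0$ and $\nu\in[0,1]$, when $\mu\varepsilon^p\le\delta_0$.
- We prove the lower bound $\Omega(d^{1+p}Q^{p}/(\mu^2\varepsilon^{2p}))$ for all $p>0$ and $d\ge Q^{3p}$. The two bounds match for $p\ge1$.
- In the same regime, we obtain the optimal dependence on the condition number for strongly convex functions.

## 2 Algorithm and Main Result

### 2.1 Gaussian Comparison Descent Algorithm

Besides convexity, the algorithm needs only a ball of good points.

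**Assumption 2.** The learner knows $x_1\in\mathbb R^d$ and $0<r\le R$. There are unknown $x^\circ\in B(x_1,R)$ and $\ell_0\in\mathbb R$ such that $B(x^\circ,r)\subseteq K$ and $f\le\ell_0$ on $B(x^\circ,r)$.

Let $\rho=R/r$, and let $J$ be the least positive integer with $2^J\ge200\rho\sqrt J$. Then $9\le J\le C\log(2\rho)$ and $2^J\le400\rho\sqrt J$. For $0\le j\le J$, set
$$s=\frac r{3\sqrt d},\qquad \eta=\frac r{384dJ^2},\qquad \tau_j=\frac{2^{-j}\varepsilon}{\sqrt d},\qquad n_j=\Big\lceil\frac{3J}{\gamma(\tau_j)^2}\Big\rceil.$$
Also set $N=\lceil5000dJ^2\rho^2\rceil$ and $\Sigma=\sum_{j=0}^J4^{-j}n_j$.

**Algorithm 1: Sign$(y,y')$**

1. If $y\notin K$ or $y'\notin K$, return $\operatorname{sign}(\operatorname{dist}(y,K)-\operatorname{dist}(y',K))$ without a query.
2. For $j=0,\dots,J$:
   - Query $(y,y')$ a further $n_j$ times, and let $\bar o$ be the mean of these answers.
   - If $|\bar o|\ge\gamma(\tau_j)$, return $2^j\operatorname{sign}\bar o$.
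   - Otherwise, with probability $1/2$, return $0$.
3. Return $0$.

**Algorithm 2: Gaussian Comparison Descent**

1. Perform $\lceil\log_2(2/\delta)\rceil$ runs. Each starts at $x_1$ and ends after $4N$ iterations or $16N\Sigma$ queries, whichever comes first. Iteration $t$ is as follows:
   - Draw independent $Z_t,Z_t'\sim\mathcal N(0,I)$, and put $y_t=x_t+sZ_t$ and $y_t'=x_t+sZ_t'$.
   - If $y_t'\in K$, add it to a list.
   - Compute $S_t=\mathrm{Sign}(y_t,y_t')$.
   - Let $x_{t+1}$ be the projection of $x_t-\eta S_tZ_t$ onto $B(x_1,R)$.
2. Output the winner of a knockout tournament on the list, or any point of $K$ if the list is empty. A match in round $i$ is decided by the majority of $\lceil2\log(4i^2/\delta)/\gamma(\varepsilon/(2i^2))^2\rceil$ queries.

The update is a two-sample, rank-based evolution strategy (see Ollivier et al., 2017). Algorithm 1 uses the randomized truncation of Rhee and Glynn (2015), so that few near ties are ever resolved. Tournaments with round-dependent accuracy appear in Falahatgar et al. (2017).

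### 2.2 Main Result: Query Bound

**Theorem 2.** Let $\varepsilon>0$ and $\delta\in(0,1)$. Under Assumptions 1 and 2, Algorithm 2 outputs $\hat x\in K$ with $f(\hat x)\le\ell_0+2\varepsilon$ with probability at least $1-\delta$. Its number of queries is at most
$$C\log^{p+4}(2\rho)\,\log^2(2/\delta)\left(\frac{d^{1+p}\rho^{2\max\{1,p\}}}{\mu^2\varepsilon^{2p}}+\frac{d\rho^2}{\delta_0^2}\right).\tag{1}$$

## 3 Query Analysis

The analysis shows that an iterate at which near ties are frequent also has a large drift toward $x^\circ$. This drift pays for the ties. All lemmas are proved in the appendix.

### 3.1 Drift of Exact Comparisons

Call a point *good* if it lies in $K$ and has value at most $\ell_1:=\ell_0+\varepsilon$. Fix $x\in B(x_1,R)$, and put $v=x-x^\circ$, $y=x+sZ$ and $y'=x+sZ'$. If either point is outside $K$, define $\Delta=\pm\infty$ with the sign used in step 1 of Algorithm 1.

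Let $h$ be the derivative of $\ell\mapsto\Pr(y\in K,\ f(y)\le\ell)$ on $(\ell_0,\infty)$. The proof of Lemma 3 shows that this function is locally absolutely continuous. Define
$$\theta=\Pr(y\text{ is good}),\qquad a=\tau_0\int_{\ell_1}^\infty h(\ell)^2\,d\ell.$$

**Lemma 3.** The number $a$ is finite, and
$$\mathbb E[\operatorname{sign}(\Delta)\langle Z,v\rangle]\ge\frac r6(1+a)-3R\theta,\tag{2}$$
$$\Pr(|\Delta|<\tau_j)\le2^{1-j}a+2\theta.\tag{3}$$

### 3.2 Sign Estimation

A single quantity controls the drift, the second moment and the cost of a noisy step.

**Lemma 4.** Let $S=\mathrm{Sign}(y,y')$ and $w=1+a+2^J\theta$. Conditionally on any past,
$$\mathbb E[S\langle Z,v\rangle]\ge\frac r{12}(w-3\cdot2^J\theta),\qquad \mathbb E[S^2\|Z\|^2]\le32dJ^2w,$$
and the expected number of queries is at most $4\Sigma w$.

### 3.3 Query Bound by a Stopping Argument

**[Proof of Theorem 2]** Consider one run without its limits on iterations and queries. Let $v_t,\theta_t,w_t$ be the above quantities at $x_t$. Projection does not increase the distance to $x^\circ$. Lemma 4 and the identity $32\eta^2dJ^2=\eta r/12$ therefore give
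$$\mathbb E[\|v_{t+1}\|^2\mid\text{past}]\le\|v_t\|^2-\frac{\eta r}{12}(w_t-6\cdot2^J\theta_t).\tag{4}$$

Let $t^*$ be the first $t$ for which $y_t'$ is good. The event $\{t\le t^*\}$ is determined before iteration $t$, so
$$\mathbb E\sum_{t\le t^*}\theta_t=\sum_t\Pr(t^*=t)\le1.$$
Sum (4) over $t\le\min\{t^*,n\}$ and let $n\to\infty$. We obtain
$$\mathbb E\sum_{t\le t^*}w_t\le\frac{12R^2}{\eta r}+6\cdot2^J\le4608dJ^2\rho^2+2400\rho\sqrt J\le N.$$
Since $w_t\ge1$, we have $\mathbb Et^*\le N$. By Lemma 4, the expected number of queries through iteration $t^*$ is at most $4N\Sigma$. Markov's inequality shows that each run lists a good point with conditional probability at least $1/2$. The list thus contains a good point with probability at least $1-\delta/2$.

In round $i$ of the tournament, consider the best surviving point. By the Azuma–Hoeffding inequality, it loses to a point that is worse by more than $\varepsilon/(2i^2)$ with probability at most $\delta/(4i^2)$. Summing over $i$, the winner is within $\varepsilon$ of the best listed value with probability at least $1-\delta/2$.

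It remains to count queries. We have
$$\Sigma\le4J\sum_{j=0}^J\Big(\frac{4^{-j}}{\delta_0^2}+\frac{4^{(p-1)j}d^p}{\mu^2\varepsilon^{2p}}\Big)\le\frac{CJ}{\delta_0^2}+\frac{CJ^2(\rho^2J)^{(p-1)_+}d^p}{\mu^2\varepsilon^{2p}},$$
so the runs obey (1). A list of length $n$ has at most $2^{1-i}n$ matches in round $i$. The tournament therefore costs at most $Cn\log(2/\delta)/\gamma(\varepsilon)^2$. Since $n\le4N\lceil\log_2(2/\delta)\rceil$, this also obeys (1). ∎

## 4 Query Complexity in Convex Optimization

**Theorem 5.** Let $p\ge0$, $Q\ge1$ and $\mu\varepsilon^p\le\delta_0$. The class $\mathcal F_\nu(L,R)$ satisfies
$$T^*(\varepsilon)\le C\log^{p+4}(2Q)\,\frac{d^{1+p}Q^{\max\{1,p\}}}{\mu^2\varepsilon^{2p}}.$$
The bound with $\nu=0$ also holds for $L$-Lipschitz convex functions on $K=B(0,R)$, with all queries inside $K$.

*Proof.* Let $x^*\in B(0,R)$ be a minimizer. Apply Theorem 2 with $x_1=0$, $\ell_0=f^*+\varepsilon/3$, accuracy $\varepsilon/3$ and $\delta=1/3$.

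In $\mathcal F_\nu(L,R)$ we have $f(x)-f^*\le L\|x-x^*\|^{1+\nu}$. Assumption 2 holds with $x^\circ=x^*$ and $r=(\varepsilon/(3L))^{1/(1+\nu)}$, so $\rho^2\le9Q$.

On the ball, put $t=\varepsilon/(6LR)$, $x^\circ=(1-t)x^*$ and $r=tR$. Every point of $B(x^\circ,r)$ lies in $K$ and within $2tR$ of $x^*$. Assumption 2 holds with $\rho^2=36Q$. ∎

For $p=1$, Theorem 5 recovers the rates $d^2\varepsilon^{-4}$ and $d^2\varepsilon^{-3}$ of gradient estimation from noisy values. By Section 1.2, it applies to i.i.d. additive noise with no moment or symmetry condition.

## 5 Lower Bound

**Theorem 6.** Let $p>0$ and $\nu\in[0,1]$. If $d,Q\ge C$ and $\mu\varepsilon^p\le c$, then $\mathcal F_\nu(L,R)$ satisfies
$$T^*(\varepsilon)\ge c\,\frac{d^{1+p}\min\{Q^p,d^{1/3}\}}{\mu^2\varepsilon^{2p}}.$$
For $p\le1$, this holds even for a memoryless oracle with a known link.

The bound also applies to learners restricted to $B(0,R)$. We construct a function and an oracle, and then prove the theorem.

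### 5.1 Hard Functions

Let $q\ge1$ and $m=\lfloor d/2\rfloor$. Draw $G\in\mathbb R^{m\times d}$ and $b\in\mathbb R^d$ with independent $\mathcal N(0,1/d)$ entries, conditioned on $\|G\|_{\rm op}\le4$ and $\|b\|\le2$. Before conditioning, $\mathbb E\|G\|_{\rm op}\le2$ and $\mathbb E\|b\|^2=1$, so each event has probability at least $1/2$. Put $H=G^\top G$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Let $\omega(t)=t^2/2+C_1\sqrt q\,(t-1)_+^2$ on $[0,3]$, continued by its tangent line for $t>3$. Define
$$\sigma(x)=\|x\|^2+q\,x^\top Hx,$$
$$F(x)=\omega(\|x\|)+\chi(\|x\|^2/8)\Big(\sqrt{1+\sigma(x)}-c_1\langle b,x\rangle\chi(\sigma(x))\Big).\tag{5}$$
The function depends on $b$ only in the *tube* $\{\sigma<1\}$.

**Lemma 7.** For suitable absolute constants $c_1\le1/4$ and $C_1$, the function $F$ is convex and $C\sqrt q$-Lipschitz, and its gradient is $Cq$-Lipschitz. Its minimizer $x^*$ satisfies $\|x^*\|\le1$ and
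$$F(x)-F(x^*)\ge\tfrac12\min\{1,\|x-x^*\|^2\}.$$
For every subspace $W\subseteq\ker G$, the orthogonal projection $\Pi_W$ satisfies $\|\Pi_Wx^*\|\ge(c_1/2)\|\Pi_Wb\|$.

If the first formula for $\omega$ is used for all $t$, then $F$ is $1$-strongly convex, and all the claims except Lipschitz continuity of $F$ remain true.

Let $\Psi(x,t_1,t_2)$ be (5) with $x^\top Hx$ replaced by $(t_1)_+$, and $\langle b,x\rangle$ replaced by $t_2$ clipped to $[-2,2]$. The tube lies in the unit ball, so
$$F(x)=\Psi(x,x^\top Hx,\langle b,x\rangle).$$
The function $\Psi$ is $Cq$-Lipschitz in $t_1$. In $t_2$, it is $1$-Lipschitz and varies by at most $1$. It depends on neither argument when $\|x\|>3$.

### 5.2 Hard Oracles

The oracle will answer from approximations of $F$ that carry little information about $(G,b)$. We build them with a randomized perceptron, in the manner of the mistake-driven methods for private query release (Hardt and Rothblum, 2010; Gupta et al., 2012).

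**Lemma 8.** Let $p>0$ and $n\ge1$. Let $g$ be a Euclidean vector with $\|g\|\le D$. Let $z_1,\dots,z_{N'}$ arrive sequentially with $\|z_i\|\le B$, each depending arbitrarily on $g$ and the past. One can emit a random message after each $z_i$ so that:

1. There are predictions $\hat g_i$, which are fixed functions of the vectors $z_1,\dots,z_i$ and the first $i$ messages, with
$$\sum_i\mathbb E|\hat g_i-\langle g,z_i\rangle|^{2p}\le2N'(DB/\sqrt n)^{2p}.$$
2. There is a *null law*, depending only on $(p,n,N')$, such that the Kullback–Leibler divergences of the conditional message laws from the null law have expected sum at most $(2p+4)n$.

Fix $\bar\mu\in(0,1]$ and $\Lambda>6$. Put $k=\lfloor d/4\rfloor$ and $T=\lfloor d(qd)^p/\bar\mu^2\rfloor$. Enumerate the points of the learner's $T$ queries as $x_1,\dots,x_{2T}$.

We maintain a subspace $U$, initially $\{0\}$. A point $x_i$ in the tube is *far* if $\operatorname{dist}(x_i,U)>\Lambda/\sqrt q$, and *near* otherwise. Run three copies of Lemma 8:

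| Stream | $g$ | $z_i$ | $n$ | $DB/\sqrt n$ |
|---|---|---|---|---|
| 1 | $H$, with the Frobenius norm | $x_ix_i^\top\mathbf 1\{\lVert x_i\rVert\le3\}$ | $d^2$ | $144/\sqrt d$ |
| 2 | $b$ | $x_i\mathbf 1\{\lVert x_i\rVert\le3\}$ | $d$ | $6/\sqrt d$ |
| 3 | $b$ | $\Pi_{U^\perp}x_i\,\mathbf 1\{x_i\text{ is near}\}$ | $d$ | $2\Lambda/\sqrt{qd}$ |

Their predictions define a coarse and a fine approximation of $F(x_i)$:
$$F_i^{\rm c}=\Psi(x_i,\hat g_i^{(1)},\hat g_i^{(2)}),\qquad F_i^{\rm f}=\Psi\big(x_i,x_i^\top Hx_i,\langle b,\Pi_Ux_i\rangle+\hat g_i^{(3)}\big).$$
After these are formed, index $i$ is *marked* independently with probability $\bar\mu^2$. If $x_i$ is far and marked, replace $U$ by $U+\operatorname{span}(x_i)$. The construction *aborts* when $\dim U=k$.

For a queried pair, let $\Delta,\Delta^{\rm f},\Delta^{\rm c}$ be the differences of the true, fine and coarse values. If $p\le1$, set $(u,u^{\rm f},u^{\rm c})=(\Delta,\Delta^{\rm f},\Delta^{\rm c})$. If $p>1$, set $u^{\rm c}=\Delta^{\rm c}$ and
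$$u^{\rm f}=\begin{cases}u^{\rm c}&\text{if }|\Delta^{\rm c}-\Delta^{\rm f}|\le|\Delta^{\rm f}|/2,\\ \Delta^{\rm f}&\text{otherwise,}\end{cases}\qquad u=\begin{cases}u^{\rm f}&\text{if }|\Delta^{\rm f}-\Delta|\le|\Delta|/2,\\ \Delta&\text{otherwise.}\end{cases}$$
The oracle returns a sign with mean
$$\psi(u):=2\operatorname{sign}(u)\min\{\delta_0,\bar\mu|4u|^p\}.$$
After an abort it uses the mean $\psi(\Delta)$. For $p\le1$, the oracle is just the link $\psi$, and the streams serve only the analysis.

**Lemma 9.** This oracle satisfies Assumption 1 for $F$ with $\bar\mu$ in place of $\mu$. Moreover,
$$|\psi(u)-\psi(u^{\rm f})|\le C\bar\mu|\Delta-\Delta^{\rm f}|^p,\qquad|\psi(u^{\rm f})-\psi(u^{\rm c})|\le C\bar\mu|\Delta^{\rm f}-\Delta^{\rm c}|^p.$$

### 5.3 Information Bound

We use two standard facts. First, for probability measures $P,P'$ and an event $E$,
$$P(E)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log(1/P'(E))}.\tag{6}$$
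Second, if $X$ is Gaussian in $\mathbb R^n$ with identity covariance and any mean, then
$$\Pr(\|X\|\le t\sqrt n)\le(\sqrt e\,t)^n.\tag{7}$$
The second follows by multiplying the maximal density by the volume of the ball.

**[Proof of Theorem 6]** Assume $q^{3p}\le d$ and $d\ge20$. Let $P$ be the joint law of $(G,b)$, the learner's random seed, the messages, the marks and the answers, stopped at an abort.

*Step 1: approximation errors.* Lemma 8 and the Lipschitz bounds on $\Psi$ give
$$\bar\mu^2\,\mathbb E\sum_i|F_i^{\rm c}-F(x_i)|^{2p}\le C\bar\mu^2T(q^2/d)^p\le Cdq^{3p}\le Cd^2.\tag{8}$$
The fine approximation is exact outside the tube. At a near point its error is at most that of stream 3, and at a far point its error is at most $1$. At most $k$ far points are marked, so the expected number of far points is at most $k/\bar\mu^2$. Hence
$$\bar\mu^2\,\mathbb E\sum_i|F_i^{\rm f}-F(x_i)|^{2p}\le C\bar\mu^2T\Big(\frac{\Lambda^2}{qd}\Big)^p+k\le C\Lambda^{2p}d.\tag{9}$$
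The constants here do not depend on $\Lambda$.

*Step 2: an abort is unlikely.* Define $P_1$ by three changes to $P$. The matrix $G$ is an unconditioned Gaussian, stream 1 follows its null law, and answers have mean $\psi(u^{\rm c})$.

Two signs with means $e,e'\in[-\frac12,\frac12]$ have divergence at most $\frac43(e-e')^2$. The chain rule, Lemmas 8 and 9, and (8)–(9) give
$$\mathrm{KL}(P\|P_1)\le Cd^2+C\Lambda^{2p}d.$$

Under $P_1$, all $2T$ points can be generated independently of $G$ and the marks. An abort requires marked indices $i_1<\dots<i_k$ such that, for each $j$,
$$\operatorname{dist}\big(x_{i_j},\operatorname{span}(x_{i_1},\dots,x_{i_{j-1}})\big)>\Lambda/\sqrt q\qquad\text{and}\qquad\|Gx_{i_j}\|\le1/\sqrt q.$$
Fix the points and a tuple satisfying the distance conditions. Given $Gx_{i_1},\dots,Gx_{i_{j-1}}$, the vector $Gx_{i_j}$ is an isotropic Gaussian with coordinate variance at least $\Lambda^2/(qd)$. By (7) and $d\le3m$, its norm is at most $1/\sqrt q$ with probability at most $(3/\Lambda)^m$.

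The expected number of marked $k$-tuples is at most $(2T\bar\mu^2)^k$. For large $d$, we have $2T\bar\mu^2\le2d^{p+4/3}\le2^m$. Thus
$$P_1(\text{abort})\le(6/\Lambda)^{mk}.$$
Since $mk\ge d^2/15$, inequality (6) gives $P(\text{abort})\le C/\log(\Lambda/6)$ whenever $d\ge\Lambda^{2p}$. Fix $\Lambda$, depending only on $p$, so that this is at most $1/4$, and take $d\ge\Lambda^{2p}$.

*Step 3: success without an abort is unlikely.* Define $P_2$ by three other changes to $P$. The vector $b$ is an unconditioned Gaussian, streams 2 and 3 follow their null laws, and answers have mean $\psi(u^{\rm f})$. Now that $\Lambda$ is fixed, the chain rule, Lemmas 8 and 9, and (9) give
$$\mathrm{KL}(P\|P_2)\le Cd.$$

Under $P_2$, the run depends on $b$ only through adaptively chosen linear measurements along $U$. Conditionally on $G$, the run and these measurements, $\Pi_{U^\perp}b$ therefore has law $\mathcal N(0,\Pi_{U^\perp}/d)$, where $U$ is the final subspace.

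If there is no abort, let $\hat x$ be the output and put $W=\ker G\cap U^\perp\cap\hat x^\perp$. Then $\dim W\ge d-m-k-1\ge d/5$. For $t<1/4$, let $E_t$ be the event that there is no abort and $\|\Pi_Wb\|\le t$. By (7),
$$P_2(E_t)\le(4t)^{d/5}.$$
By (6), some $t$ depending only on $p$ has $P(E_t)\le1/4$.

Put $c_0=c_1^2t^2/8$. Suppose that there is no abort and $F(\hat x)-F(x^*)\le c_0$. Since $\Pi_W\hat x=0$, Lemma 7 gives
$$\|\Pi_Wb\|\le\frac2{c_1}\|x^*-\hat x\|\le\frac{2\sqrt{2c_0}}{c_1}=t.$$
So the learner reaches accuracy $c_0$ with probability at most $1/2$ on average over $(G,b)$. The same holds for some fixed $(G,b)$.

*Step 4: scaling.* Let $f(x)=(\varepsilon/c_0)F(x/R)$ and $\bar\mu=\mu(\varepsilon/c_0)^p$. The hypothesis $\mu\varepsilon^p\le c$ ensures $\bar\mu\le1$, and the oracle satisfies Assumption 1 for $f$. By Lemma 7,
$$\|\nabla F(x)-\nabla F(x')\|\le C\min\{\sqrt q,\ q\|x-x'\|\}\le Cq^{(1+\nu)/2}\|x-x'\|^\nu.$$
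Thus $f\in\mathcal F_\nu(L,R)$ if $q\le cQ$. Choose $q=\min\{cQ,d^{1/(3p)}\}$, which is at least $1$ for $Q\ge C$. We have shown $T^*(\varepsilon)>T$, so $T^*(\varepsilon)\ge d(qd)^p/\bar\mu^2$. This is the claimed bound. ∎

Combining the upper and lower bounds gives the minimax rate.

**Corollary 10.** Let $p\ge1$, $Q\ge C$, $d\ge Q^{3p}$ and $\mu\varepsilon^p\le\min\{c,\delta_0\}$. For every $\nu\in[0,1]$, the class $\mathcal F_\nu(L,R)$ has
$$T^*(\varepsilon)=\tilde\Theta\left(\frac{d^{1+p}Q^p}{\mu^2\varepsilon^{2p}}\right).$$
For all sufficiently small $\varepsilon$, the same formula holds with $Q=\beta/\alpha$ for $\alpha$-strongly convex, $\beta$-smooth functions on $\mathbb R^d$ with a minimizer in $B(0,R)$.

*Proof.* The first claim follows from Theorems 5 and 6.

For the second lower bound, use the strongly convex version of $F$. In Step 4, take $f(x)=(\varepsilon/c_0)F(x\sqrt{\alpha c_0/\varepsilon})$. This function is $\alpha$-strongly convex and $Cq\alpha$-smooth, and its minimizer lies in $B(0,R)$ for small $\varepsilon$.

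For the second upper bound, restart Algorithm 2 in stages indexed by $i$ decreasing to $0$, starting from the initial gap bound $\beta R^2/2$. Stage $i$ reduces the gap from $2^{i+1}\varepsilon$ to $2^i\varepsilon$. It uses accuracy $2^i\varepsilon/3$, failure probability $1/(6(i+1)^2)$, and radii given by $R_i^2=2^{i+2}\varepsilon/\alpha$ and $r_i^2=2^{i+1}\varepsilon/(3\beta)$. Thus $\rho^2=6Q$ at every stage, and the failure probabilities sum to less than $1/3$. The first terms of (1) sum to a constant times their value at $i=0$. The second terms sum to a polylogarithmic function of $1/\varepsilon$, which is of lower order. ∎

Strong convexity and smoothness therefore both affect the optimal rate. In high dimension, dropping strong convexity changes $\varepsilon^{-2p}$ to $\varepsilon^{-3p}$, and dropping smoothness as well changes it to $\varepsilon^{-4p}$.

## 6 Conclusion

We determined, up to logarithmic factors, the high-dimensional query complexity of Lipschitz and smooth convex optimization under Assumption 1 for all $p\ge1$. The upper bound needs neither a link nor differentiability.

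Several cases are not settled here. For $0<p<1$, our bounds differ by a factor $Q^{1-p}$. For $p>1$, the hard oracle has memory, and memoryless oracles may permit faster rates. We have not determined the complexity for $d<Q^{3p}$. Finally, our rate $\varepsilon^{-3p}$ for smooth functions does not cover a minimizer on the boundary of a constraint set.

## A Appendix: Technical Proofs

**[Proof of Lemma 3]** If $K=\mathbb R^d$ and $f$ is constant, then $\theta=1$, $a=0$ and the claims are immediate. Assume otherwise, so that no sublevel set is all of $\mathbb R^d$.

Let $\mathsf G$ be the standard Gaussian measure. Ehrhard (1983) proved that, for convex sets $A,A'$ of measure in $(0,1)$ and $t\in[0,1]$,
$$\Phi^{-1}\mathsf G(tA+(1-t)A')\ge t\,\Phi^{-1}\mathsf G(A)+(1-t)\,\Phi^{-1}\mathsf G(A').$$
Since $K$ and $f$ are convex, it follows that
$$M(x',\ell):=\Phi^{-1}\Pr\big(x'+sZ\in K,\ f(x'+sZ)\le\ell\big)$$
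is finite and jointly concave on $\mathbb R^d\times[\ell_0,\infty)$. It is smooth in $x'$ and locally Lipschitz in $\ell>\ell_0$. A concave function is differentiable wherever all its partial derivatives exist. Thus $M$ is differentiable at $(x,\ell)$ for all but countably many $\ell>\ell_0$, and there $h(\ell)=\varphi(M)\,\partial_\ell M\ge0$.

We have $\Pr(\|Z\|\le2\sqrt d)\ge1/2$. Gaussian isoperimetry then gives $\Pr(\|Z\|\le3\sqrt d)\ge\Phi(\sqrt d)$. By Assumption 2, $M(x^\circ,\ell_0)\ge\sqrt d$.

Condition on a point $y'$ that is not good. Let $A$ be $\{z\in K:f(z)\le f(y')\}$ if $y'\in K$, and $\{z:\operatorname{dist}(z,K)\le\operatorname{dist}(y',K)\}$ otherwise. This convex set contains $B(x^\circ,r)$. Points tied with $y'$ lie on its boundary, which has measure zero. Hence $\operatorname{sign}\Delta=1-2\cdot\mathbf 1\{y\in A\}$ almost surely.

Put $M_A(x')=\Phi^{-1}\Pr(x'+sZ\in A)$ and $\xi=M_A(x)$. Differentiating the Gaussian density gives
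$$\mathbb E[\operatorname{sign}(\Delta)\langle Z,v\rangle\mid y']=2s\varphi(\xi)\langle\nabla M_A(x),x^\circ-x\rangle.$$
If $y'\notin K$, concavity of $M_A$ bounds the inner product below by $\sqrt d-\xi$. If $y'\in K$ and $\ell=f(y')$, the tangent inequality for $M$ at $(x,\ell)$, evaluated at $(x^\circ,\ell_0)$, gives
$$\langle\nabla M_A(x),x^\circ-x\rangle\ge\sqrt d-\xi+(\ell-\ell_0)\partial_\ell M(x,\ell).$$
Since $\ell-\ell_0\ge\varepsilon$, in both cases we have, almost surely,
$$\mathbb E[\operatorname{sign}(\Delta)\langle Z,v\rangle\mid y']\ge2s\Big((\sqrt d-\xi)\varphi(\xi)+\varepsilon h(f(y'))\mathbf 1\{y'\in K\}\Big).\tag{10}$$

The variable $\Phi(\xi)$ is the quantile of $y'$ in the order defined by $\Delta$. Ties among points that are not good have probability zero. So, on the event that $y'$ is not good, $\xi$ has density $\varphi$ restricted to $(\Phi^{-1}(\theta),\infty)$. Also,
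$$\int_{\mathbb R}(\sqrt d-t)\varphi(t)^2dt=\frac{\sqrt d}{2\sqrt\pi}\ge\frac{\sqrt d}4,\qquad\sup_t(\sqrt d-t)\varphi(t)\le\sqrt d.$$
Integrating (10) over that event gives at least
$$2s\sqrt d\,(\tfrac14-\theta+a)=\tfrac{2r}3(\tfrac14-\theta+a).$$
In particular, $a$ is finite. The event that $y'$ is good contributes at least $-\theta\|v\|\ge-2R\theta$. This proves (2).

For (3), the probability that either point is good is at most $2\theta$. Let $\bar h=h\mathbf 1_{(\ell_1,\infty)}$. By Cauchy–Schwarz, the remaining probability is
$$\int_{-\tau_j}^{\tau_j}\int\bar h(\ell)\bar h(\ell+t)\,d\ell\,dt\le2\tau_j\int\bar h^2=2^{1-j}a.\qquad∎$$

**[Proof of Lemma 4]** Fix $y,y'\in K$. For $\Delta\ne0$, say that test $j$ *fails* if it returns the wrong sign, or if it is undecided although $|\Delta|\ge\tau_j$. Each $o\operatorname{sign}\Delta$ has conditional mean at least $2\gamma(|\Delta|)$. A failure requires their average to fall at least $\gamma(\tau_j)$ below this value. By Azuma–Hoeffding, its conditional probability is at most $e^{-n_j\gamma(\tau_j)^2/2}\le4^{-J}$.

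Couple Algorithm 1 with a full run that ignores the stopping coins. The coins are independent of the full run, and they permit level $j$ with probability $2^{-j}$. The weight $2^j$ cancels this probability, so $S$ has the same mean as the sign returned by the full run, taken as zero if all tests are undecided. The full run reaches level $j\ge1$ with probability at most
$$I_j:=\mathbf 1\{|\Delta|<\tau_{j-1}\}+4^{-J}.$$
Conditionally on $(y,y')$, we obtain
$$|\mathbb ES-\operatorname{sign}\Delta|\le2\cdot\mathbf 1\{|\Delta|<\tau_J\}+2(J+1)4^{-J},$$
$$\mathbb ES^2\le1+\sum_{j=1}^J2^jI_j,\qquad\mathbb E[\text{queries}]\le n_0+\sum_{j=1}^J2^{-j}n_jI_j.$$
These bounds also hold if $\Delta=0$ or if a point lies outside $K$.

For any event $E$ and unit vector $e$, truncation gives
$$\mathbb E[|\langle Z,e\rangle|\mathbf 1_E]\le2\sqrt J\Pr(E)+4^{-J},\qquad\mathbb E[\|Z\|^2\mathbf 1_E]\le8dJ\Pr(E)+4d\,4^{-J}.$$
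The first uses the Gaussian tail, and the second uses $\mathbb E\exp(\|Z\|^2/(4d))\le\sqrt2$.

By (3) and $\|v\|\le2R$, replacing $\operatorname{sign}\Delta$ by $S$ in (2) loses at most
$$16R\sqrt J\,2^{-J}a+16R\sqrt J\,\theta+4R(J+2)4^{-J}\le\frac r{12}(1+a)+16R\sqrt J\,\theta.$$
Here we used $R\sqrt J\le2^Jr/200$. The remaining drift is at least
$$\frac r{12}(1+a)-19R\sqrt J\,\theta\ge\frac r{12}(w-3\cdot2^J\theta).$$
Similarly,
$$\mathbb E[S^2\|Z\|^2]\le2d+\sum_{j=1}^J2^j\Big(8dJ(2^{2-j}a+2\theta)+4d\,4^{-J}\Big)\le32dJ^2w.$$
Finally, (3) gives $\mathbb EI_j\le2^{2-j}w$, so the expected number of queries is at most $4\Sigma w$. ∎

**[Proof of Lemma 7]** Let $A=I+qH$, so that $I\preceq A\preceq17qI$. In the variable $z=A^{1/2}x$, the expression in large parentheses in (5) is
$$\sqrt{1+\|z\|^2}-c_1\langle A^{-1/2}b,z\rangle\chi(\|z\|^2).$$
The first term is convex and has Hessian at least $2^{-3/2}I$ on the unit ball. The second term is supported in that ball, and its first two derivatives are bounded by $Cc_1$. For small $c_1$, the whole expression is convex with bounded first and second derivatives. As a function $F_0$ of $x$, it therefore satisfies
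$$\|\nabla F_0\|\le C\sqrt q,\qquad0\preceq\nabla^2F_0\preceq CqI,\qquad|F_0|\le C\sqrt q\ \text{ on }B(0,3).$$

Let $\zeta(x)=\chi(\|x\|^2/8)$. The Hessian of $\zeta F_0$ is $\zeta\nabla^2F_0$ plus a matrix of norm at most $C\sqrt q$ supported on $2\le\|x\|\le\sqrt8$. On this shell, $(\|x\|-1)_+^2$ has Hessian at least $I$. For large $C_1$, the function $F$ is thus $1$-strongly convex on $B(0,3)$.

Outside $B(0,\sqrt8)$, $F$ equals the convex function $\omega(\|x\|)$. Since $F$ is continuously differentiable, global convexity and the derivative bounds follow. Without the tangent continuation, $F$ is $1$-strongly convex and $Cq$-smooth everywhere.

Let $x^*$ minimize $\frac12\|x\|^2+\sqrt{1+\sigma(x)}-c_1\langle b,x\rangle$, and put $\sigma^*=\sigma(x^*)$. Then
$$x^*+\frac{Ax^*}{\sqrt{1+\sigma^*}}=c_1b.\tag{11}$$
Taking the inner product with $x^*$ gives
$$\frac{\sigma^*}{\sqrt{1+\sigma^*}}\le2c_1\|x^*\|-\|x^*\|^2\le c_1^2.$$
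Hence $\|x^*\|^2\le\sigma^*<1/2$. Near $x^*$, the function just minimized coincides with $F$, so $x^*$ minimizes $F$. Strong convexity on $B(x^*,1)$ and convexity outside it give the growth bound.

For $W\subseteq\ker G$, we have $\Pi_WA=\Pi_W$. Projecting (11) gives $(1+(1+\sigma^*)^{-1/2})\Pi_Wx^*=c_1\Pi_Wb$, which proves the claim about $W$. ∎

**[Proof of Lemma 8]** Put $\tau=DB/\sqrt n$. Choose an integer $M$ so large that $\lambda:=n/(N'M)$ satisfies $\lambda\le1/4$ and $\lambda n^p\le1$.

Maintain a vector $\hat g$, initially zero, and process each $z_i$ in $M$ substeps. In a substep, let $e=\langle g-\hat g,z_i\rangle$ and $u=|e|/\tau$. With probability $\lambda u^{2p-1}\mathbf 1\{u\ge1\}$, emit $\operatorname{sign}e$ and add $\operatorname{sign}(e)\tau z_i/B^2$ to $\hat g$. Otherwise emit $0$.

The message consists of the $M$ symbols and an independent uniform index in $\{1,\dots,M\}$. The prediction $\hat g_i$ is the value of $\langle\hat g,z_i\rangle$ at the start of the indexed substep. It can be computed from the vectors $z_1,\dots,z_i$ and the messages.

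An update decreases $\|g-\hat g\|^2$ by at least $(2u-1)\tau^2/B^2\ge uD^2/n$. Thus $\|g-\hat g\|\le D$ throughout. It follows that $u\le\sqrt n$, so the stated probabilities are at most $1$. The total decrease is at most $D^2$, and therefore
$$\mathbb E\sum_{\rm substeps}\lambda u^{2p}\mathbf 1\{u\ge1\}\le n.\tag{12}$$
Hence $\mathbb E\sum u^{2p}\le n/\lambda+N'M=2N'M$. Averaging over the random indices proves the first claim.

Under the null law, the index is uniform and the symbols are independent, with probabilities $\lambda,1-2\lambda,\lambda$ for $-1,0,1$. The conditional divergence of one symbol is at most
$$\lambda u^{2p-1}\log(u^{2p-1})\mathbf 1\{u\ge1\}-\log(1-2\lambda)\le2p\lambda u^{2p}\mathbf 1\{u\ge1\}+4\lambda.$$
Summing and using (12) gives $(2p+4)n$. ∎

**[Proof of Lemma 9]** For $p\le1$, Assumption 1 is immediate, and the two inequalities follow from $|\psi(t)-\psi(t')|\le C\bar\mu|t-t'|^p$.

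Let $p>1$. By construction, $u^{\rm f}$ has the sign of $\Delta^{\rm f}$, and $\frac12|\Delta^{\rm f}|\le|u^{\rm f}|\le\frac32|\Delta^{\rm f}|$. Consequently $u$ has the sign of $\Delta$ and $|u|\ge|\Delta|/4$. This gives Assumption 1, even conditionally on the oracle's internal state.

If $u\ne u^{\rm f}$, then $|\Delta|<2|\Delta-\Delta^{\rm f}|$, and both $|u|$ and $|u^{\rm f}|$ are at most $5|\Delta-\Delta^{\rm f}|$. If $u^{\rm f}\ne u^{\rm c}$, then $|\Delta^{\rm f}|<2|\Delta^{\rm f}-\Delta^{\rm c}|$, and both $|u^{\rm f}|$ and $|u^{\rm c}|$ are at most $3|\Delta^{\rm f}-\Delta^{\rm c}|$. The two inequalities now follow from $|\psi(t)|\le2\bar\mu|4t|^p$. ∎
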